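# Feature-Learning Autoencoders of Nearly Minimal Width Implement Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why gradient training turns a neural network into an associative memory is only partly understood. Radhakrishnan, Belkin and Uhler solved the training dynamics of an autoencoder for one example and a rank-one initialization built from that example. We solve them, up to a small error, for $n$ orthogonal or high-dimensional Gaussian examples and a small i.i.d. initialization. The network has one hidden layer of width $n$ times a polylogarithmic factor, and width $n$ is necessary. We prove that: (1) for every nonlinearity in a broad class of odd sigmoids, all examples are stored as attractors, with explicit Jacobian eigenvalues and basins of radius proportional to their norm; (2) a single network stores sequences of orthogonal examples as stable limit cycles; (3) for tanh, iteration performs nearest-neighbor retrieval up to sign when the width is large relative to the squared norm of the examples, and has spurious attractors when it is small.

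## 1 Introduction

An associative memory returns a stored pattern when shown a corrupted copy of it. Hopfield networks [2] achieve this through a designed energy function. Radhakrishnan, Belkin and Uhler [1] observed that ordinary training is enough. For examples $x_1,\dots,x_n\in\mathbb R^d$ and a permutation $\pi$, they minimize

$$\mathcal L(f)=\frac12\sum_{i=1}^n\|f(x_i)-x_{\pi(i)}\|^2 \tag{1}$$

over networks $f$, and recover the examples by iterating $f$. The identity permutation gives an autoencoder, and a product of cycles gives a sequence encoder.

Their main theorem concerns one unit vector $x$ and a network $f(z)=W_1\phi(W_2z)$ of width $k$. It assumes that $W_1=xu^T$ and $W_2=vx^T$ at initialization, with all hidden units equal. Gradient flow then conserves $u_j^2/2-\int^{v_j}\phi/\phi'$ and ends at $u_j\phi(v_j)=1/k$. The top Jacobian eigenvalue at $x$ is $v_j\phi'(v_j)/\phi(v_j)$. They leave open the extension to several examples, even orthonormal ones, and to random initialization. They also conjecture a link between the basins of attraction and nearest-neighbor cells.

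We obtain both extensions at once, at finite width, and establish the link for tanh in one range of parameters. For instance, take standard Gaussian examples in $\mathbb R^d$ and width proportional to $d$. Our results then cover up to $d/\mathrm{polylog}(d)$ examples.

**The Attractors Are Created by Training.** In our setting both weight matrices start with small operator norm, so the initial network contracts everything to the origin. They end with operator norm of order one. The network is therefore far from its linearization, and a tangent kernel analysis does not apply.

## 2 Related Work

The closest result after [1] is due to Jiang and Pehlevan [3]. They study sigmoid autoencoders at infinite width in the tangent kernel regime, and argue that several examples become attractors as their norm tends to infinity. Their data need not be nearly orthogonal, but their analysis does not cover finite width or feature learning. Nguyen, Wong and Hegde [4] analyze autoencoder training in the same regime. Berlyand et al. [5] study fixed points of untrained autoencoders.

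Feature learning in autoencoders has been analyzed as a mechanism for extracting principal subspaces [6, 7]. Training from small initialization is well understood for linear networks with whitened inputs [8], and for scalar-output ReLU networks on orthogonal data [9, 10]. These works do not concern the storage of examples as attractors.

We borrow several ideas. The scalar conservation law comes from [1]. Comparing a network with independent particles is the standard mean-field method [11]. Refinements that go beyond the naive Grönwall bound appear in [12, 13], and symmetry reductions of mean-field dynamics appear in [14]. Our additional task is to control the error in *operator norm* when the number of outputs is nearly the width. The limiting map has the form of the mean-field equation of Amit, Gutfreund and Sompolinsky [15], and our spurious attractors are analogues of their mixture states. Our retrieval proof tracks ratios of coordinates, as is usual for nonlinear power iterations [16].

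## Background from Dynamical Systems

**Attractors and Limit Cycles.** The *basin* of a fixed point $x$ of $f$ is the set of $z$ whose iterates $f^j(z)$ converge to $x$. The point is an *attractor* if its basin contains a neighborhood of it. A periodic orbit of length $p$ is a *stable limit cycle* if its points are attractors of $f^p$. We write $\mathbf Jf$ for the Jacobian and $\|\cdot\|$ for the Euclidean or operator norm. The bound $\|\mathbf Jf\|<1$ along an orbit implies its stability.

**Why Width $n$ Is Necessary.** The outputs of $W_1\phi(W_2z)$ lie in a subspace of dimension at most $k$. Fitting $n$ linearly independent examples thus requires $k\ge n$.

## 3 Theoretical Analysis

We state the results and outline the arguments here. Appendices A–D contain the proofs.

**Setting.** Let $f(z)=W_1\phi(W_2z)$ with $W_1\in\mathbb R^{d\times k}$ and $W_2\in\mathbb R^{k\times d}$. The nonlinearity $\phi$ is odd, $C^3$, concave on $[0,\infty)$ and not linear. It satisfies $\phi'>0$ and $\phi'(0)=1$, and $\phi'',\phi'''$ are bounded. Examples are $\tanh$, $\arctan$ and a rescaled error function.

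We consider $n\ge2$ examples of either of two kinds.

- **(O)** The $x_i$ are orthogonal of norm $r$, and $\pi$ is arbitrary. Put $d_\Sigma=\infty$.
- **(G)** The $x_i$ are independent $\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=r^2$, and $\pi$ is the identity. Put $d_\Sigma=\operatorname{tr}\Sigma/\|\Sigma\|$.

Let $X=[x_1,\dots,x_n]$ and $Q=X(X^TX)^{-1/2}$, so that $Q=X/r$ in case (O). Define $P$ by $Pe_i=e_{\pi(i)}$.

All weights are initialized as independent $\mathcal N(0,\tau^2/r^2)$ variables, independent of the data, with $0<\tau\le1$. Both layers follow the gradient flow of (1). Put

$$\rho=\frac{r^2}{k},\qquad L=2+\log\frac{kd}{\tau},\qquad \eta=\sqrt{\frac nk}+\sqrt{\frac n{d_\Sigma}}+\tau\sqrt{1+\frac dk}.$$

We regard $\rho>0$ as an arbitrary constant. For data with coordinates of order one, this means that the width is proportional to the dimension. Constants $c,C,C_0>0$ depend only on $\phi$ and $\rho$ unless stated otherwise. Our hypothesis is

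$$\eta\le L^{-C_0}\quad\text{for a sufficiently large } C_0. \tag{2}$$

**Proof that training on many examples has an explicit solution.** Two invariants replace the equal-units assumption of [1]. The first is exact and holds at any depth.

**Invariant I.** *Let the examples be orthonormal, and let $\mathsf H\in\{\pm1\}^{k\times n}$ have orthogonal columns. Initialize a network with $p$ hidden layers by the matrices $w_1\mathsf HX^T$, then $w_l\mathsf H\mathsf H^T$ for $2\le l\le p$, then $w_{p+1}XP\mathsf H^T$. Gradient descent preserves this form, and the scalars $w_l$ evolve exactly as for one example. At zero loss,*

$$\mathbf Jf(x_i)=\prod_{l=1}^p\frac{z_l\phi'(z_l)}{\phi(z_l)}\;XPX^T,\qquad z_1=w_1,\quad z_l=kw_l\phi(z_{l-1}).$$

Sylvester's Hadamard matrices provide such an $\mathsf H$ with $k<2n$. A random initialization has no such structure, but it retains the following symmetry.

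**Invariant II.** *In coordinates adapted to the data, the law of the training trajectory is unchanged by permuting the examples and flipping their signs.*

We show that each pair of a hidden unit and an example nearly follows a one-example trajectory. Dissipation of the loss gives this in Frobenius norm. Invariant II spreads the error evenly over all $n$ directions, and Gaussian concentration turns this into an operator norm bound.

The one-example trajectory leaving the origin is the curve $y\mapsto(u(y),v(y))$ given by

$$u=\mu(v):=\operatorname{sgn}(v)\Big(2\int_0^v\frac{\phi(z)}{\phi'(z)}dz\Big)^{1/2},\qquad y=v\exp\int_0^v\Big(\frac1{\mu(z)\phi'(z)}-\frac1z\Big)dz. \tag{3}$$

Let $g\sim\mathcal N(0,1)$. There is a unique $y_*>0$ such that $(u_*,v_*)=(u(y_*g),v(y_*g))$ satisfies

$$\mathbb E[u_*\phi(v_*)]=\frac{r^2}{k}. \tag{4}$$

**Theorem 1.** *Assume (2). There are $k\times n$ random matrices $U_*,V_*$, whose pairs of corresponding entries are independent copies of $(u_*,v_*)$, such that the following holds with probability at least $1-k^{-10}$. Gradient flow converges to zero loss, and*

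$$\big\|W_1^{(\infty)}-r^{-1}QPU_*^T\big\|+\big\|W_2^{(\infty)}-r^{-1}V_*Q^T\big\|\le L^C\eta .$$

Thus the conservation law of [1] holds for each entry of the solution, while their interpolation condition holds on average. From now on, $f$ denotes the trained network.

**Proof that every example is stored as an attractor.** Define

$$\lambda_\parallel=\frac{\mathbb E[u_*v_*\phi'(v_*)]}{\mathbb E[u_*\phi(v_*)]},\qquad \lambda_\perp=\frac{\mathbb E[u_*v_*]\;\mathbb E[\phi'(v_*)]}{\mathbb E[u_*\phi(v_*)]},\qquad \lambda=\max(\lambda_\parallel,\lambda_\perp).$$

Let $\Lambda_i$ be the diagonal $n\times n$ matrix with $\lambda_\parallel$ in position $i$ and $\lambda_\perp$ elsewhere.

**Theorem 2.** *For every $\phi$ as above and every $\rho>0$, we have $\lambda<1$. Under (2), with probability at least $1-k^{-10}$, all $i$ satisfy*

$$\|\mathbf Jf(x_i)-QP\Lambda_iQ^T\|\le L^C\eta$$

*and*

$$\|f(z)-x_{\pi(i)}\|\le\tfrac{1+\lambda}2\|z-x_i\|\quad\text{whenever }\|z-x_i\|\le cr.$$

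The eigenvalue $\lambda_\parallel$ is a weighted average of the one found in [1]. The eigenvalue $\lambda_\perp$ governs perturbations toward the other examples and has no one-example counterpart. That it is below one follows from the particular distribution of weights selected by training.

*Example.* For $\phi=\tanh$, (3) becomes $u=\sinh v$ and $y=2\tanh(v/2)e^{\cosh v-1}$. Appendix D gives $\lambda_\perp=1-3\rho^2+O(\rho^3)$ as $\rho\to0$, so stability in these directions is decided only at second order.

**Corollary 1.** *On the event of Theorem 2, an autoencoder stores all $n$ examples as attractors, and each basin contains a ball of radius $cr$. In case (O), every cycle of $\pi$ is a stable limit cycle.*

The sequence theorem of [1] composes $n$ separately trained networks. Here one network learns all the transitions.

**Proof that iteration retrieves the nearest example.** Since $f$ is odd, each $-x_i$ is also an attractor. The natural benchmark is therefore nearest-neighbor search among the points $\pm x_i$. By Theorem 1, the network acts on the coordinates $\zeta=Q^Tz/r$ approximately as $PF$, where

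$$F(\zeta)=\rho^{-1}\,\mathbb E[\mathbf u\,\phi(\mathbf v\cdot\zeta)]. \tag{5}$$

Here the coordinate pairs $(u_i,v_i)$ of $\mathbf u,\mathbf v\in\mathbb R^n$ are independent copies of $(u_*,v_*)$. For small $\rho$, this map amplifies the largest coordinate relative to the others.

**Theorem 3.** *Let $\phi=\tanh$ and let $\pi$ be the identity. There are absolute constants $0<\rho_0<\rho_1$ such that, under (2), each of the following holds with probability at least $1-k^{-10}$.*

*(a) Let $\rho\le\rho_0$ and $\gamma\in(0,1)$, with $C_0$ also depending on $\gamma$. Then $f^j(z)\to x_i$ for all $i$ and all $z$ such that*

$$\|z\|\le r/\gamma\qquad\text{and}\qquad\langle z,x_i\rangle\ge\max_{l\ne i}|\langle z,x_l\rangle|+\gamma r^2.$$

*(b) Let $\rho\ge\rho_1$. For any three distinct examples, $f$ has an attractor within $r/10$ of half their sum.*

**Remarks on the Size of the Basins.** Part (a) identifies the basins with the Voronoi cells of the points $\pm x_i$, on any fixed multiple of the data scale and up to any fixed margin. In particular, for fixed $\varepsilon>0$, every corruption of norm at most $(1/\sqrt2-\varepsilon)r$ is removed, even one chosen after training. The constant $1/\sqrt2$ is optimal, because the examples are about $\sqrt2\,r$ apart.

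## 4 Discussion

Gradient flow from a small random initialization stores $n$ examples as attractors at a width within logarithmic factors of the minimum.

**Inductive Biases.** Interpolation alone does not imply stability [1, Corollary 1]. In our setting, training sends Gaussian initial weights through the curve (3). The monotonicity properties of this curve force $\lambda_\perp<1$.

**Spurious Attractors.** The experiments in [1] found spurious attractors in some networks and none in others. Theorem 3 exhibits both nearest-neighbor retrieval and mixture attractors within one model, according to the value of $r^2/k$. We do not locate the transition between them.

**Limitations.** Theorems 1–3 concern one hidden layer, gradient flow and nearly orthogonal data. Greater depth is covered only by Invariant I. Unlike the one-example theorem of [1], our results need an odd nonlinearity. We have not optimized $C_0$.

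## Appendix A. Proof of Invariant I

Since $\phi$ is odd, $\phi(z\mathsf H)=\phi(z)\mathsf H$, and every entry of $\phi'(z\mathsf H)$ equals $\phi'(z)$. Using $\mathsf H^T\mathsf H=kI$, the preactivations in layer $l$ are $z_l\mathsf H$ and the residual is $(1-z_{p+1})XP$.

The backpropagated residual in layer $l$ is $b_l\mathsf H$, where $b_p=\phi'(z_p)w_{p+1}(1-z_{p+1})$ and $b_{l-1}=kw_l\phi'(z_{l-1})b_l$. The negative gradients are therefore

$$b_1\mathsf HX^T,\qquad b_l\phi(z_{l-1})\mathsf H\mathsf H^T,\qquad(1-z_{p+1})\phi(z_p)XP\mathsf H^T.$$

They have the required form, with coefficients independent of $n$. The Jacobian at $x_i$ is $w_1\prod_{l=1}^p\big(kw_{l+1}\phi'(z_l)\big)XPX^T$. At zero loss, substitute $z_{p+1}=1$ and $kw_{l+1}=z_{l+1}/\phi(z_l)$. ∎

## Appendix B. Proofs of Invariant II and Theorem 1

We write $\|\cdot\|_\infty$ for the largest absolute entry, $\odot$ for the entrywise product, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Scalar functions act entrywise.

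The notation $a\lesssim b$ means $a\le L^Cb$, with $C$ independent of $C_0$. We choose $C_0$ last, so any quantity $\lesssim\eta^{1/4}$ is below any fixed negative power of $L$. Hypothesis (2) gives $k\ge L^{2C_0}$, so $L$ is large. An event is *negligible* if its probability is at most $e^{-cL^2}$. A union of $e^{CL}$ such events is negligible and has probability below $k^{-10}$.

We use two standard facts [17, Chapters 2, 4 and 5].

- **(F1)** A centered $\ell$-Lipschitz function of a standard Gaussian vector exceeds $\ell s$ in absolute value with probability at most $2e^{-s^2/2}$. The vector's distance to a set of probability at least $1/4$ exceeds $1+s$ with probability at most $e^{-s^2/2}$.
- **(F2)** Let $(a_j,b_j)_{j\le k}$ be i.i.d. pairs of vectors in $\mathbb R^n$ with sub-Gaussian norms at most $\sigma$, and let $n+s^2\le k$. Then $\|k^{-1}\sum_ja_jb_j^T-\mathbb Ea_1b_1^T\|\le C\sigma^2(\sqrt n+s)/\sqrt k$ with probability at least $1-2e^{-s^2}$. This is Bernstein's inequality on a net.

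### B.1 The scalar curve

Put $q(z,z')=\int_0^1(1-s)\phi''(z+s(z'-z))\,ds$. This function is bounded and Lipschitz, and

$$q(z,z')(z'-z)^2=\phi(z')-\phi(z)-\phi'(z)(z'-z).$$

**Lemma 1.** *The functions $u,v$ are odd, increasing, 1-Lipschitz bijections of $\mathbb R$. They satisfy $yu'=\phi(v)$, $yv'=u\phi'(v)$ and $|u-y|+|v-y|\le Cy^2$. For $y\ge0$ we have $\phi(v)\le v\le u$. For all $y,z$,*

$$u(y)\,q(v(y),z)\le\min(1/4,\,C|y|).$$

*Proof.* By oddness, take $v\ge0$. For $0\le z\le v$, concavity gives $z\le\phi(z)/\phi'(z)\le z/\phi'(v)$. Hence $v\le\mu(v)\le v/\sqrt{\phi'(v)}$, and so $\mu(v)\phi'(v)\le v$.

Since $\phi'(z)=1+O(z^2)$, the last integrand in (3) is nonnegative and is $O(z)$ near zero. Thus $y\ge v$ and $y=v+O(v^3)$ near zero. Differentiating (3) gives the two differential equations, and these give $0<u',v'\le1$. The bound on $|u-y|+|v-y|$ follows.

For $z\ge0$, concavity gives $q(v,z)\le0$. For $z<0$, use $\phi(z)<0$ and $v\phi'(v)\le\phi(v)$ to get

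$$u\,q(v,z)(z-v)^2\le u\phi'(v)|z|\le v|z|\le(z-v)^2/4.$$

Finally, $|uq|\le C|y|$ because $q$ is bounded. ∎

The function $m(y)=\mathbb E[u(yg)\phi(v(yg))]$ increases from $0$ to $\infty$, and has a positive continuous derivative for $y>0$. So (4) determines $y_*$. From now on $y=y(t)$ solves

$$\dot y=\kappa y,\qquad\kappa=1-m(y)/\rho,\qquad y(0)=y_0:=\tau/\sqrt2 .$$

It reaches $y_*/2$ at a time $t_1\le CL$. Afterwards $0<y_*-y\le Ce^{-c(t-t_1)}$. Let $T=t_1+C_1L$ for a large constant $C_1$.

By Lemma 1, if $|\xi|\le L$ and $|a-\kappa u(y\xi)|+|z-v(y\xi)|\lesssim\eta^{1/4}$, then

$$a\,q(z,z')\le\kappa\min(1/4,CLy)+L^{-2}\quad\text{for all }z'. \tag{6}$$

Put $\beta=\kappa+2\kappa\min(1/4,CLy)+1/L$. We have $\kappa\,dt=dy/y$ and $\int_0^{y_*}\min(1/4,CLy)\,dy/y\le C\log L$. Therefore

$$\exp\int_s^t(\beta+1/L)\lesssim\frac{y(t)}{y(s)}\qquad(0\le s\le t\le T). \tag{7}$$

### B.2 Reduced equations and symmetry

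Write $X=rQM$ with $M=(X^TX)^{1/2}/r$. Since $M=I$ or $P=I$, the targets are $XP=rQPM$. Complete $Q$ to an orthogonal matrix $[Q,Q_\perp]$, and define

$$A=[U,N]=rW_1^T[QP,Q_\perp],\qquad V=rW_2Q,\qquad\theta=(A,V).$$

The block $W_2Q_\perp$ does not move. Its norm is at most $C\eta$ outside a negligible event. Let $I_0$ consist of the first $n$ columns of the $d\times d$ identity, and set

$$Z=VM,\quad H=\phi(Z),\quad Y=\frac{A^TH}{\rho k},\quad R=I_0M-Y,\quad S=AR,\quad K=\phi'(Z)\odot S.$$

After multiplying time by $r^2$, training becomes

$$\dot A=HR^T,\qquad\dot V=KM. \tag{8}$$

This is the gradient flow of $\frac{\rho k}2\|R\|_F^2$, so it exists for all time. Since $\dot N=-HH^TN/(\rho k)$, the norm $\|N\|$ never increases.

Write $(U,V,N)(0)=\tau G$ with $G=(G_1,G_2,G_3)$. In case (G), write $X=\Sigma^{1/2}\Gamma$ with $\Gamma$ standard Gaussian. In case (O), omit $\Gamma$. By rotation invariance of the initialization, $\omega=(G,\Gamma)$ is standard Gaussian. It determines the solution of (8).

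For a signed permutation matrix $\Pi$, consider the orthogonal map

$$\omega\mapsto(G_1\Pi,G_2\Pi,G_3,\Gamma\Pi).$$

It sends $M$ to $\Pi^TM\Pi$. By oddness of $\phi$ and uniqueness in (8), it fixes $N$ and multiplies $U,V,H,S,K$ on the right by $\Pi$. This is Invariant II. Similarly, $G\mapsto-G$ negates $A,V,H,S,K$ and fixes $R$. We call an event *invariant* if it is preserved by all these maps.

### B.3 The reference trajectory

Put $\Xi=(G_1+G_2)/\sqrt2$, $\Upsilon=(G_1-G_2)/\sqrt2$ and $w=y_0^2/y\le\tau$. Define

$$\bar U=u(y\Xi)+w\Upsilon,\qquad\bar V=v(y\Xi)-w\Upsilon,\qquad\bar N=N(0),\qquad\bar M=I.$$

Other barred matrices are computed from these as in B.2. Let $\hat K=\kappa\,\phi'(\bar V)\odot\bar U$.

Let $\Omega^*$ be the invariant event on which

$$\|\Xi\|_\infty,\|\Upsilon\|_\infty\le L,\qquad\|\Xi\|,\|\Upsilon\|\le C\sqrt k,\qquad\|N(0)\|\le C\eta\sqrt k,$$

$$\|M-I\|\lesssim\eta,\qquad\|V(0)(M-I)\|_\infty\lesssim\eta\tau,$$

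and, for all $t\le T$,

$$\|\bar U\|,\|\bar V\|,\|\bar H\|,\|\hat K\|\le Cy\sqrt k,\qquad\|k^{-1}\bar U^T\bar H-m(y)I\|\lesssim\eta,$$

with $\bar H^T\bar H\succeq ckI$ for $t_1\le t\le T$.

Its complement is negligible. For $M$, apply Bernstein's inequality to $\|X\zeta\|^2/r^2$ on a net of unit vectors. Given $M$, the entries of $V(0)(M-I)$ are Gaussian with standard deviation at most $\tau\|M-I\|$. The four reference matrices have i.i.d. centered entries of sub-Gaussian norm at most $Cy$, and $\mathbb E\bar U_{ji}\bar H_{ji}=m(y)+O(\tau)$. So (F2) applies at each time, and a grid of mesh $e^{-CL}$ covers all times. The remaining bounds are the usual ones for Gaussian matrices.

Let $\psi(p_1,p_2)=(\phi(p_2),\,p_1\phi'(p_2))$. Its Jacobian at zero sends $(1,-1)$ to $(-1,1)$, and $\|\mathbf J\psi(p)-\mathbf J\psi(0)\|\le C\|p\|$. Also $\dot w=-\kappa w$. By Lemma 1, on $\Omega^*$ each pair $\bar p=(\bar U_{ji},\bar V_{ji})$ therefore satisfies

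$$\|\dot{\bar p}-\kappa\psi(\bar p)\|\lesssim\tau y,\qquad\|\bar p(0)-(U_{ji},V_{ji})(0)\|\lesssim\tau y_0. \tag{9}$$

### B.4 Deterministic estimates

Put $\mathcal E=R-\kappa I_0=(m(y)/\rho)I_0-Y$, and likewise $\bar{\mathcal E}=\bar R-\kappa I_0$. On $\Omega^*$ we have $\|\bar{\mathcal E}\|\lesssim\eta$. Define

$$B_1=H\mathcal E^TI_0,\qquad B_2=A\mathcal E,\qquad B_3=K(M^2-I),\qquad B_4=\bar A\bar{\mathcal E}.$$

Then $S=\kappa U+B_2$ and $\bar S=\kappa\bar U+B_4$. We control the quantity

$$\Theta(t)=\frac{\max(\|U-\bar U\|,\|V-\bar V\|,\|H-\bar H\|,\|K-\hat K\|)}{y\sqrt k}+\frac{\max_l\|B_l\|_\infty}{y}.$$

For $t\le T$, let $\Omega_t$ be the invariant subevent of $\Omega^*$ on which $\Theta\le\sqrt\eta$ throughout $[0,t)$. In particular $\Omega_0=\Omega^*$. On $\Omega_t$, at all times before $t$,

$$\|U\|,\|V\|,\|H\|,\|K\|\le Cy\sqrt k,\qquad\|N\|\le C\eta\sqrt k,\qquad\|\mathcal E\|\lesssim\sqrt\eta. \tag{10}$$

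**Lemma 2.** *On $\Omega_t$, we have $\|U-\bar U\|_\infty+\|Z-\bar V\|_\infty\lesssim\sqrt\eta\,y$ throughout $[0,t]$.*

*Proof.* Equation (8) gives

$$\dot U=\kappa H+B_1,\qquad\dot Z=\phi'(Z)\odot(\kappa U+B_2)+B_3.$$

Thus $p=(U_{ji},Z_{ji})$ satisfies $\|\dot p-\kappa\psi(p)\|\le C\sqrt\eta\,y$. Let $\delta=p-\bar p$, so that $\|\delta(0)\|\lesssim\eta y_0$. By the definition of $q$,

$$\delta\cdot(\psi(p)-\psi(\bar p))=2\delta_1(\phi(p_2)-\phi(\bar p_2))+\big[p_1q(p_2,\bar p_2)+\bar p_1q(\bar p_2,p_2)\big]\delta_2^2.$$

While $\|\delta\|\le\eta^{1/4}$, (6) bounds $\kappa$ times this expression by $\beta\|\delta\|^2$. Grönwall's inequality with (7) and (9) gives $\|\delta\|\lesssim\sqrt\eta\,y$. Hence $\|\delta\|$ never reaches $\eta^{1/4}$. ∎

We next compare a solution with a primed trajectory, which is either another solution or the reference. Let $\delta$ denote unprimed minus primed, and put

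$$a=\|\delta\theta\|_F,\qquad b=y\sqrt k\,\|\delta M\|_F.$$

Expanding products, with $\delta Z=\delta V\,M'+V\delta M$ and $S=UM-AY$, gives

$$\|\delta H\|_F\le\|\delta Z\|_F\le(1+L^{-2})\|\delta V\|_F+Cb, \tag{11}$$

$$\|\delta(U^TH)\|_F\le Cy\sqrt k\,(a+b),\qquad\sqrt k\,\|\delta Y\|_F+\|\delta S\|_F\le C(a+b), \tag{12}$$

$$\|\delta K\|_F\lesssim a+b. \tag{13}$$

On $\Omega^*$, (11) needs only $\|V\|\le Cy\sqrt k$. Inequality (12) also needs this bound for $U$ and $H$ on both trajectories. Inequality (13) also needs $\|S\|_\infty\lesssim1$.

**Lemma 3.** *For $\omega,\omega'\in\Omega_t$, at time $t$,*

$$\|\theta-\theta'\|_F\lesssim y\big(\|G-G'\|_F+\sqrt k\,\|M-M'\|_F\big),\qquad\|\theta-\bar\theta\|_F\lesssim\eta y\sqrt{kn}.$$

*Proof.* We work at times before $t$, where (11)–(13) hold by (10) and Lemma 2. First,

$$\langle\delta V,\delta(KM)\rangle=\langle\delta Z,\delta K\rangle-\langle V\delta M,\delta K\rangle+\langle\delta V,K\delta M\rangle.$$

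The last two terms are $\lesssim b(a+b)$ in absolute value. Next, the identities $\delta(A^TH)=\delta A^TH'+A^T\delta H=\delta A^TH+A'^T\delta H$ give

$$\begin{aligned}\langle\delta A,\delta(HR^T)\rangle+\langle\delta Z,\delta K\rangle={}&\rho k\langle\delta R,\delta Y\rangle+\langle\delta A\,(R+R'),\delta H\rangle\\&+\big\langle S\odot q(Z,Z')+S'\odot q(Z',Z),\ \delta Z\odot\delta Z\big\rangle.\end{aligned}$$

We bound the three terms on the right.

- The first equals $\langle\delta M,\delta(U^TH)\rangle-\rho k\|\delta Y\|_F^2$, so it is at most $Cb(a+b)$.
- The second is at most $(2\kappa+L^{-2})\|\delta A\|_F\|\delta Z\|_F$.
- The third is at most $\big(2\kappa\min(1/4,CLy)+2L^{-2}\big)\|\delta Z\|_F^2$. Indeed, Lemma 2 and the bounds on $B_2,B_4$ allow us to apply (6) to every entry, each trajectory with its own $\Xi$.

Let $e$ be the amount by which the primed trajectory fails to satisfy (8). Using (11) and Young's inequality,

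$$\tfrac12\tfrac d{dt}a^2\le(\beta+1/L)a^2+L^C(b^2+\|e\|_F^2).$$

By (7),

$$\frac{a(t)}{y(t)}\lesssim\frac{a(0)}{y_0}+\sqrt k\,\|\delta M\|_F+\sup_{s\le t}\frac{\|e(s)\|_F}{y(s)}.$$

For a second solution, $e=0$ and $a(0)=\tau\|\delta G\|_F$. This proves the first claim.

For the reference, $\|\delta M\|_F\lesssim\eta\sqrt n$, and (9) gives $a(0)\lesssim\eta y_0\sqrt{kn}$. Moreover,

$$\|B_4\|_F\le\|\bar U\|_F\|\bar{\mathcal E}\|+\frac{\|\bar N\|^2\|\bar H\|_F}{\rho k}\lesssim\eta y\sqrt{kn}. \tag{14}$$

By (9) again, $\|e\|_F\lesssim\tau y\sqrt{kn}+\|\bar H\|_F\|\bar{\mathcal E}\|+\|B_4\|_F\lesssim\eta y\sqrt{kn}$. The second claim follows. ∎

### B.5 From Frobenius norm to operator norm

**Lemma 4.** *Let $\Omega$ be an invariant event with $\mathbb P(\Omega)\ge1/2$. Each conclusion below holds on $\Omega$ outside a negligible event.*

*(a) If $h:\Omega\to\mathbb R$ is odd and $\ell$-Lipschitz in $G$ for each fixed $\Gamma$, then $|h|\le\ell L$.*

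*(b) Suppose that $\Delta:\Omega\to\mathbb R^{k\times n}$ is $\ell$-Lipschitz in $\omega$ for the Frobenius norm, transforms as $\Delta\mapsto\Delta\Pi$, and satisfies $\|\Delta\|_F\le\alpha$. Then $\|\Delta\|\le4\alpha/\sqrt n+C\ell(\sqrt n+L)$.*

*Proof.* (a) Fix $\Gamma$, extend $h$ to an $\ell$-Lipschitz function of all $G$, and take the odd part of the extension. This function is centered and agrees with $h$ on $\Omega$. Apply (F1).

(b) The matrix $\mathbb E[1_\Omega\Delta^T\Delta]$ commutes with all signed permutations. It is therefore a multiple of the identity, with multiple at most $\alpha^2/n$. For a unit vector $\zeta$, Markov's inequality shows that $\Omega\cap\{\|\Delta\zeta\|\le2\alpha/\sqrt n\}$ has probability at least $1/4$. By (F1),

$$\|\Delta\zeta\|\le2\alpha/\sqrt n+\ell(1+s)$$

on $\Omega$, except with probability $e^{-s^2/2}$. Take $s=2\sqrt n+L$ and a union bound over a $1/2$-net of size at most $5^n$. ∎

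**Lemma 5.** *If $\mathbb P(\Omega_t)\ge3/4$, then $\Theta(t)\lesssim\eta$ on $\Omega_t$ outside a negligible event.*

*Proof.* All matrices are evaluated at time $t$. After each step we discard the event on which its conclusion fails. These events are negligible and invariant.

*Step 1: the weights.* On $\Omega^*$, the identity $\delta(M^2)=M\delta M+\delta M\,M'$ gives

$$\|\delta M\|_F\le\|\delta(M^2)\|_F\le4\|\delta\Gamma\|_F/\sqrt{d_\Sigma}.$$

The matrices $\bar U,\bar V,\bar H,\hat K$ have Lipschitz constants $\lesssim y$ on $\Omega^*$. By Lemma 3, $U-\bar U$ and $V-\bar V$ satisfy the hypotheses of Lemma 4(b) with

$$\ell\lesssim y\big(1+\sqrt{k/d_\Sigma}\big),\qquad\alpha\lesssim\eta y\sqrt{kn}. \tag{15}$$

Their operator norms are thus $\lesssim\eta y\sqrt k$.

*Step 2: the activations.* Now (11) holds at time $t$. So $H-\bar H$ also satisfies (15), and $\|H-\bar H\|\lesssim\eta y\sqrt k$.

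*Step 3: $B_1$, $B_2$ and $B_4$.* Now (12) holds, and $\|\mathcal E\|\lesssim\eta$. The rows of $\bar U$ and $\bar H$ have norm $\lesssim\sqrt n\le\eta\sqrt k$. By Steps 1 and 2 and the bound on $\|N\|$, the rows of $A$ and $H$ have norm $\lesssim\eta\sqrt k$.

Fix $\Gamma$. Then $A$ and $H$ have Lipschitz constants $\lesssim y$, and $\mathcal E$ has Lipschitz constant $\lesssim y/\sqrt k$. Writing $A_j$ for row $j$,

$$|\delta(B_2)_{ji}|\le\|\delta A_j\|\|\mathcal E\|+\|A'_j\|\|\delta\mathcal E\|\lesssim\eta y\|\delta G\|_F.$$

The same estimate holds for $B_1$, with $H$ in place of $A$, and for $B_4$, with barred matrices. All these entries are odd in $G$. Lemma 4(a) and a union bound show that they are $\lesssim\eta y$.

*Step 4: $K$ and $B_3$.* Lemma 2 and Step 3 give $\|S\|_\infty\lesssim1$, so (13) holds. By (13) and (14),

$$\|K-\hat K\|_F\le\|K-\bar K\|_F+\|B_4\|_F\lesssim\eta y\sqrt{kn}.$$

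Thus $K-\hat K$ satisfies (15), and $\|K-\hat K\|\lesssim\eta y\sqrt k$. Finally, $\|M^2-I\|\lesssim\eta$, so the entries of $B_3$ have Lipschitz constants $\lesssim\eta y$ in $G$. They are odd, and Lemma 4(a) applies. ∎

### B.6 Conclusion of the proof

While $\Theta\le1$ on $\Omega^*$, all the matrices above and their time derivatives have norm at most $e^{CL}$. Also $1/y\le e^L$. Hence $\Theta$ is $e^{CL}$-Lipschitz in time.

Lemma 5 gives $\Theta(t)\le\sqrt\eta/2$, and $\sqrt\eta\ge e^{-L}$. So $\Omega_t\setminus\Omega_{t+h}$ is negligible for a step $h=e^{-C'L}$ with $C'$ large. We start from $\Omega_0=\Omega^*$ and induct over $T/h\le e^{CL}$ steps. This shows that the complement of $\Omega_T$ is negligible.

On $\Omega_T$ we have $H^TH\succeq ckI$ throughout $[t_1,T]$. Whenever this bound holds,

$$\frac d{dt}\frac{\rho k}2\|R\|_F^2=-\|\dot\theta\|_F^2\le-\|HR^T\|_F^2\le-ck\|R\|_F^2.$$

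For large $C_1$, both $\|R(T)\|_F$ and $y_*-y(T)$ are therefore at most $e^{-2L}$.

As long as $\|\theta-\theta(T)\|_F\le1$, the lower bound on $H^TH$ persists with a smaller constant, and $\|\dot\theta\|_F\le C\sqrt k\|R\|_F$. The remaining path then has length at most $C\sqrt k\,e^{-2L}<1$. So $\theta$ stays in this ball and converges to a point with $R=0$.

Put $U_*=u(y_*\Xi)$ and $V_*=v(y_*\Xi)$. Lemma 5 at time $T$, together with $w\|\Upsilon\|\le C\tau\sqrt k$ and $1\le\eta\sqrt k$, gives

$$\|U(\infty)-U_*\|+\|V(\infty)-V_*\|+\|N(\infty)\|\lesssim\eta\sqrt k.$$

Divide by $r=\sqrt{\rho k}$ and include the block $W_2Q_\perp$. This proves Theorem 1. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

**The eigenvalues.** Concavity gives $z\phi'(z)\le\phi(z)$ for $z>0$. The inequality is strict for large $z$, because $\phi$ is not linear. Thus $\lambda_\parallel<1$.

By Lemma 1, $(u/y)'=(\phi(v)-u)/y^2\le0$ for $y>0$, and $v'=(u/y)\phi'(v)$. Write $v'_*=v'(y_*g)$. Then each of

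$$u_*/g,\qquad\phi(v_*)/v_*,\qquad\phi'(v_*),\qquad v'_*$$

is a positive nonincreasing function of $|g|$. Two such functions have nonnegative covariance under any law. Consequently,

$$\frac{\mathbb E[u_*\phi(v_*)]}{\mathbb E[u_*v_*]}\ \ge\ \frac{\mathbb E[g\phi(v_*)]}{\mathbb E[gv_*]}\ =\ \frac{\mathbb E[\phi'(v_*)v'_*]}{\mathbb E[v'_*]}\ >\ \mathbb E[\phi'(v_*)].$$

The first inequality uses the first two functions, under the law reweighted by $gv_*$. The equality is Gaussian integration by parts. The last inequality uses the last two functions. It is strict because $\phi'(v_*)$ is nonconstant, and $v'_*$ decreases strictly whenever $\phi'(v_*)$ does. This proves $\lambda_\perp<1$.

**The learned map.** From (5),

$$\mathbf JF(\zeta)=\rho^{-1}\mathbb E[\mathbf u\mathbf v^T\phi'(\mathbf v\cdot\zeta)].$$

The vectors $\mathbf u,\mathbf v$ have bounded sub-Gaussian norms. Hence $F$ and $\mathbf JF$ are Lipschitz, with constants independent of $n$. Independence and symmetry of the coordinates give $F(e_i)=e_i$ and $\mathbf JF(e_i)=\Lambda_i$.

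**Lemma 6.** *Outside a negligible event, for all $\|z\|\le Lr$ and $\zeta=Q^Tz/r$,*

$$\|\mathbf Jf(z)-QP\,\mathbf JF(\zeta)Q^T\|+\|f(z)/r-QPF(\zeta)\|\lesssim\eta.$$

*Proof.* We first show that, simultaneously for all $e\in[-1,1]^k$,

$$k^{-1}\|U_*^T\operatorname{diag}(e)V_*\|\lesssim\|e\|/\sqrt k+\eta. \tag{16}$$

For a unit vector $a$, the distance from $U_*a$ to the cube $[-CL,CL]^k$ is $y_*$-Lipschitz in $\Xi$. It vanishes with probability at least $1/2$. By (F1), outside a negligible event it is at most $C(\sqrt n+L)$ for all $a$ in a $1/2$-net.

The unit ball lies in twice the convex hull of the net. So for every unit $a$, the vector $U_*a$ is the sum of a vector with entries bounded by $CL$ and a vector of norm at most $C(\sqrt n+L)$. Hence

$$\sum_j|e_j|(U_*a)_j^2\lesssim\sqrt k\,\|e\|+n.$$

The same holds for $V_*$, and Cauchy–Schwarz gives (16).

Let $J_*(\zeta)=(\rho k)^{-1}U_*^T\operatorname{diag}(\phi'(V_*\zeta))V_*$, whose mean is $\mathbf JF(\zeta)$. The ball of radius $L$ in $\mathbb R^n$ has an $\eta$-net of size $e^{CnL}$. By (F2) with $s^2=CnL+L^2$, we have $\|J_*-\mathbf JF\|\lesssim\eta$ on this net. Inequality (16) and $\|V_*\|\le C\sqrt k$ extend the bound to the whole ball.

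Finally, $\mathbf Jf(z)=W_1\operatorname{diag}(\phi'(W_2z))W_2$. Theorem 1 lets us replace the two outer factors at a cost $\lesssim\eta$. It also gives $\|W_2z-V_*\zeta\|\lesssim\eta\sqrt k$, so (16) lets us replace the middle factor. This proves the Jacobian bound. Integrating from $f(0)=0$ and $F(0)=0$ gives the other bound. ∎

Since $Q^Tx_i/r=Me_i$ and $\|M-I\|\lesssim\eta$, Lemma 6 gives the stated formula for $\mathbf Jf(x_i)$. Since $\mathbf JF$ is Lipschitz, it also gives $\|\mathbf Jf\|\le(1+\lambda)/2$ on the ball of radius $cr$ around $x_i$. Together with $f(x_i)=x_{\pi(i)}$, this proves Theorem 2. Iterating the contraction bound proves Corollary 1. ∎

## Appendix D. Proof of Theorem 3

### D.1 Part (a)

In this part the constants in $O(\cdot)$ are absolute. For tanh, (3) gives

$$u(y)=y-\tfrac14y^3+O(|y|^5),\qquad v(y)=y-\tfrac5{12}y^3+O(|y|^5).$$

These bounds hold on all of $\mathbb R$, since $u$ and $v$ grow at most linearly. Taking Gaussian moments, we obtain $\rho=y_*^2+O(y_*^4)$ and

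$$\begin{aligned}D_3&:=\mathbb E[u_*v_*^3]-3\,\mathbb E[u_*v_*]\,\mathbb E[v_*^2]=-9\rho^3+O(\rho^4),\\ D_5&:=\mathbb E[u_*v_*^5]-5\,\mathbb E[u_*v_*]\,\mathbb E[v_*^4]=O(\rho^4).\end{aligned}$$

Since $u_i$ is centered, $F_i(\zeta)=\zeta_i\chi_i(\zeta)$, where

$$\chi_i(\zeta)=\frac1\rho\int_0^1\mathbb E\Big[u_iv_i\,\phi'\Big(s\zeta_iv_i+\sum_{l\ne i}\zeta_lv_l\Big)\Big]ds>0.$$

**Norms.** Use $\phi'(s)=1-s^2+O(s^4)$ and $\chi_i(e_i)=1$. For $\|\zeta\|\le2$ this gives

$$\chi_i(\zeta)=1+\rho(1-\|\zeta\|^2)+O(\rho^2). \tag{17}$$

For small $\rho$, the map $F$ thus preserves the ball of radius 2. On this ball it satisfies $\|F(\zeta)\|\ge\min(\|\zeta\|,1/4)$. Each $\chi_i$ is nonincreasing along rays from the origin, so $\chi_i\le1-2\rho$ outside the ball.

**Ratios.** Let $\|\zeta\|\le2$ and $l\ne1$. The function $h(s)=\mathbb E\,\phi(s+\sum_{j\ne1,l}\zeta_jv_j)$ is odd. Its derivatives up to order seven are $O(1)$, and $h'''(0)=-2+O(\rho)$. Put

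$$\Psi(a,b)=\int_0^1\mathbb E[u_1v_1h'(sav_1+bv_l)]\,ds.$$

Then $\rho\chi_1=\Psi(\zeta_1,\zeta_l)$ and $\rho\chi_l=\Psi(\zeta_l,\zeta_1)$.

Expand $h'$ to degree four. The remainder has second derivative $O(s^4)$. Its contribution to $\Psi$ is even in each variable and has second derivatives $O(\rho^4)$ on $[-2,2]^2$. It therefore contributes $O(\rho^4)|a^2-b^2|$ to $\Psi(a,b)-\Psi(b,a)$. The polynomial part contributes

$$\frac{h'''(0)}6D_3\,(a^2-b^2)+\frac{h^{(5)}(0)}{120}D_5\,(a^4-b^4).$$

We conclude that

$$\chi_1-\chi_l=\big(3\rho^2+O(\rho^3)\big)(\zeta_1^2-\zeta_l^2). \tag{18}$$

**Margins.** From here on, $c$ may depend on $\rho$ and $\gamma$. Let $\|\zeta\|\le1/\gamma$ and $\zeta_1\ge\zeta_l$. Let $\zeta^s$, $0\le s\le1$, be the segment from $\zeta$ to the vector with coordinates $1$ and $l$ swapped. By exchangeability,

$$F_1-F_l=\frac{\zeta_1-\zeta_l}{2\rho}\int_0^1\mathbb E\big[(u_1-u_l)(v_1-v_l)\phi'(\mathbf v\cdot\zeta^s)\big]ds\ \ge\ c\,(\zeta_1-\zeta_l). \tag{19}$$

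For the inequality, note that $(u_1-u_l)(v_1-v_l)$ is almost surely positive, with a law depending only on $\rho$. Also $\mathbf v\cdot\zeta^s$ has bounded variance. So both factors exceed a positive constant on an event of probability at least $1/2$.

**Convergence of $F$.** Let $z$ be as in the theorem and $\zeta=Q^Tz/r$. Then $X^Tz/r^2=M\zeta$. Since $F$ commutes with signed permutations, we may assume that $i=1$, that $\zeta$ has nonnegative coordinates, and that $\zeta_1\ge\zeta_l+\gamma/2$ for all $l\ne1$.

The iterates enter the ball of radius 2 in a number of steps bounded in terms of $\rho$ and $\gamma$. By (19), their margin on entry is at least some $\gamma'(\rho,\gamma)>0$.

From then on, (18) shows that no ratio $\zeta_l/\zeta_1$ increases. Thus $\zeta_l/\zeta_1\le1-\gamma'/2$ and $\|\zeta\|/\zeta_1\le2/\gamma'$ at all later steps. We also have $\|\zeta\|\ge\min(\gamma',1/4)$. Hence $\zeta_1\ge c$ and $\zeta_1^2-\zeta_l^2\ge c$. By (17) and (18), every ratio shrinks by a factor $1-c$ at each step. So the distance to the first axis decays geometrically, at a rate independent of $n$.

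On that axis, $F$ acts by $s\mapsto\rho^{-1}\mathbb E[u_*\phi(sv_*)]$. This map is increasing and strictly concave on $[0,\infty)$, and it fixes $0$ and $1$. Its iterates converge to $1$ uniformly on $[c,2]$. Since $F$ is Lipschitz, for each $\varepsilon>0$ there is $j=j(\rho,\gamma,\varepsilon)$ with $\|F^j(\zeta)-e_1\|\le\varepsilon$.

**Convergence of $f$.** Choose $\varepsilon$ so that $2\varepsilon r$ is the radius in Theorem 2. Applying Lemma 6 $j$ times gives

$$\|f^j(z)/r-QF^j(\zeta)\|\le C^jL^C\eta.$$

For large $C_0(\rho,\gamma)$, all these iterates stay in the range of that lemma, and $\|f^j(z)-x_i\|\le2\varepsilon r$. Theorem 2 then gives convergence to $x_i$. ∎

### D.2 Part (b)

Let $\ell=\log y_*$, which tends to infinity with $\rho$. The relation $y_*|g|=2\tanh(|v_*|/2)e^{\cosh v_*-1}$ gives

$$\ell+\log|g|\le\cosh v_*\le C+\ell+\max(0,\log|g|),$$

with an absolute constant $C$. Since $u_*=\sinh v_*$, dominated convergence shows that $|u_*|/\ell\to1$ in fourth mean and that $\rho/\ell\to1$. Also $(\mathbb Ev_*^4)^{1/4}=O(\log\ell)$. Outside an event of probability $O(e^{-\ell/2})$ we have $y_*^{-1/2}\le|g|\le y_*$, and then $|v_*|=\log\ell+O(1)$.

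By symmetry it suffices to treat the first three examples. Let $\mathcal C=[0.45,0.55]^3\times\{0\}^{n-3}$ and $\zeta\in\mathcal C$. Outside an event of probability $O(e^{-\ell/2})$, the number $\mathbf v\cdot\zeta$ has the majority sign of $v_1,v_2,v_3$, and its absolute value is at least $0.35\log\ell-O(1)$.

Each of three independent signs has correlation $1/2$ with their majority. Therefore, uniformly on $\mathcal C$ and in $n$,

$$F(\zeta)\to\tfrac12(e_1+e_2+e_3),\qquad\|\mathbf JF(\zeta)\|=O(\ell^{-0.7}\log\ell).$$

The second bound follows from Hölder's inequality and $\phi'(s)\le4e^{-2|s|}$. The coordinates of $F$ beyond the third vanish on $\mathcal C$. So for large $\rho$, the map $F$ is a contraction of $\mathcal C$ into itself. It has a fixed point $\zeta^*\in\mathcal C$ with $\|\mathbf JF(\zeta^*)\|\le1/4$.

By Lemma 6, $\|\mathbf Jf\|\le1/2$ on a ball of radius $cr$ around $rQ\zeta^*$, and $f$ moves the center by $\lesssim\eta r$. Thus $f$ contracts this ball into itself, and has an attractor at distance $\lesssim\eta r$ from the center. Since $0.05\sqrt3<0.1$ and $\|X-rQ\|\lesssim\eta r$, this attractor lies within $r/10$ of $(x_1+x_2+x_3)/2$. ∎
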